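# Shallow RNNs by Interpolation: A Short Proof of the ShaRNN Approximation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow RNN (ShaRNN) cuts a sequence of length $T$ into bricks of length $k$, processes the bricks independently, and merges the results with a second RNN. The main theorem of Dennis et al. (NeurIPS 2019) concerns RNNs with bounded states whose brick maps have bounded derivatives at the initial state and $M$-th derivative $O(\epsilon M!)$. It states that a ShaRNN approximates any such RNN within $\epsilon MT$. We give a short proof with no additional assumption. The first layer runs copies of the given RNN from fixed starting states, and the second interpolates between their outputs. The network computes no derivatives. If perturbations grow by a factor of at most $1+O(k/T)$ per brick, the width of the original construction suffices for error $O(\epsilon T/k)$. Otherwise our network may be much wider. An example shows that the original width is insufficient in general for every continuous first layer, including the original one.

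## 1 Introduction

We study how well a long recurrence can be imitated by two short ones. A recurrent neural network (RNN) makes $T$ consecutive updates on an input of length $T$. The ShaRNN architecture of Dennis et al. [4] makes $k+T/k$, provided that its bricks are processed in parallel. Its theoretical support is [4, Claim 3]: if the action of each brick on the hidden state is nearly polynomial, and suitable boundedness conditions hold, then little accuracy is lost.

The argument in [4] has the first layer carry all derivative tensors of order below $M$, from which the second layer evaluates a Taylor polynomial. This creates two tasks. One must show that the tensors can be updated recurrently, which is [4, Claim 5] and is stated there without proof. One must also compare tensor powers of the true and approximate states to control the growth of the error. That comparison has a gap (Section 4).

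**Values in place of derivatives.** A polynomial is determined by finitely many of its values. A value of a brick map is obtained just by running the RNN, so the first task disappears. For the second, we propagate errors through the true brick map, which needs only a Lipschitz constant. The proof then reduces to the scalar inequality
$$e_j\le O(\epsilon r^M)+L\,e_{j-1},$$
where the interpolation radius $r$ is ours to choose.

**Width.** The theorem of [4] does not restrict the hidden dimension. Read literally, it is even satisfied by a first layer that stores its brick and a second layer that replays the RNN on it. That network still makes $T$ consecutive RNN updates, so we do not use it. As in [4], our second layer never calls the RNN and is linear in the first layer's output. We also bound the width, independently of the input dimension.

The paper establishes the following.

- The bound $\epsilon MT$ holds under the assumptions of [4], for every brick-size $k$ dividing $T$ and every $\epsilon\ge0$ (Claim 1). The whole proof consists of Section 3.1 and three short steps in Appendix A.
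- When perturbations grow by at most $1+O(k/T)$ per brick, the same construction has error $O(\epsilon T/k)$ at the width used in [4] (Claim 2).
- For $M\ge2$, the assumptions of [4] alone do not guarantee error $\epsilon MT$ at that width with a continuous first layer (Claim 3).

Claims 2 and 3 are not used in the proof of Claim 1.

## 2 Related Work

**Reducing Recurrence.** Miller and Hardt [10] approximate contractive RNNs by truncating the input. The theorem of [4] drops contractivity, and we know of no argument for it other than the one given there.

**Parallel Time Integration.** Our construction adapts an idea of Nievergelt [11]. He solves a differential equation on each time slice from several initial values and joins the slices by interpolation. Barker [2] revisits this method and its interpolation error. Ariel, Nguyen and Tsai [1] use linear interpolation in place of a first-order Taylor expansion in parareal schemes. For finite automata, the analogous tabulation of state maps appears in Ladner and Fischer [8]. Our error recursion is the standard one for one-step methods [7]. What we add is the use of these ideas to prove the theorem of [4], together with the accounting of width.

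**Obstructions.** Gonzalez et al. [6] and Lu et al. [9] show that instability makes optimization-based parallel evaluation ill-conditioned. Instability also drives our example, where the resource is width. Bounding continuous encodings through the Borsuk–Ulam theorem [3] follows DeVore, Howard and Micchelli [5]. See [12] for a related bound for networks on sets.

## 3 Problem Formulation and Proposed Construction

As in [4], an RNN is an arbitrary update map $\mathcal R:\mathbb R^p\times\mathbb R^d\to\mathbb R^p$ with an initial state $h_0$. Its states are $h_t=\mathcal R(h_{t-1},x_t)=\mathcal R(h_0,x_{1:t})$. Let $T=nk$, and cut $x_{1:T}$ into bricks $B_j=x_{(j-1)k+1:jk}$ for $1\le j\le n$. The *brick maps* are
$$F_j(h)=\mathcal R(h,B_j),\qquad\text{so that}\qquad h_{jk}=F_j(h_{(j-1)k}).$$

A ShaRNN consists of two RNNs. The first, $\mathcal R^{(1)}$, is run on each brick $B_j$ from a common initial state and ends in a state $\nu_j^{(1)}$. We call the dimension of this state the *width*. The second, $\mathcal R^{(2)}$, reads $\nu^{(1)}_1,\dots,\nu^{(1)}_n$ and has states $g_j=\mathcal R^{(2)}(g_{j-1},\nu_j^{(1)})$. The *error* is $\|g_n-h_T\|$. Vectors carry the Euclidean norm and derivatives the induced multilinear norm.

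**Assumptions.** Fix a set $\mathcal X$ of input sequences, an integer $M\ge1$, and constants $\epsilon\ge0$ and $C,D>0$. For every sequence in $\mathcal X$, each $F_j$ is $M$ times differentiable and

- **(A1)** $\|\nabla^MF_j(h)\|\le C\epsilon\,M!$ for all $h$;
- **(A2)** $\|h_t-h_0\|\le D$ for $1\le t\le T$;
- **(A3)** $\|\nabla^mF_j(h_0)\|\le C\,m!$ for $1\le m<M$.

These are the assumptions of [4, Claim 3] with the implicit constants named. That paper writes a brick both as $x_{t:t+k}$ and as $x_{t:t+k-1}$; here a brick always has $k$ inputs.

### 3.1 Interpolating ShaRNN

The polynomials of degree less than $M$ on $\mathbb R^p$ form a space of dimension $N=\binom{p+M-1}{p}$. Only the zero polynomial vanishes on the unit ball, so evaluations at points of that ball span the dual space. Choose points $u_1,\dots,u_N$ of the ball whose evaluations form a basis, and let $\ell_1,\dots,\ell_N$ be the dual basis of polynomials. Then
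$$P(u)=\sum_{i=1}^N\ell_i(u)P(u_i)\tag{1}$$
for every scalar or vector-valued polynomial $P$ of degree less than $M$.

Let $K$ be the closed ball of radius $D$ about $h_0$. Given $r>0$, choose a finite set of *centres* $Z\subset K$ such that every point of $K$ is within distance $r$ of a centre.

**First layer.** Run copies of $\mathcal R$ side by side, one from each starting state $z+ru_i$. Together they form an RNN of width $pN|Z|$, with output
$$\nu_j^{(1)}=\big(F_j(z+ru_i)\big)_{z\in Z,\ 1\le i\le N}.$$

**Second layer.** Start from $g_0=h_0$. At step $j$, let $y$ be the projection of $g_{j-1}$ onto $K$. Let $z$ be the centre nearest to $y$, with ties broken in a fixed order. Write $y=z+ru$, so that $\|u\|\le1$, and set
$$g_j=\sum_{i=1}^N\ell_i(u)\,F_j(z+ru_i).\tag{2}$$
The centre and the weights depend only on $g_{j-1}$, and the vectors are entries of $\nu_j^{(1)}$. Thus (2) is an RNN update.

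## 4 Analysis

We first state the theorem of [4] and then examine the width it requires. All proofs are in Appendix A.

**Claim 1** ([4, Claim 3]). *Assume (A1)–(A3). For all sufficiently small $r>0$, the ShaRNN of Section 3.1 satisfies*
$$\big\|\mathcal R^{(2)}(\nu_1^{(1)},\dots,\nu_{T/k}^{(1)})-\mathcal R(h_0,x_{1:T})\big\|\le\epsilon MT\qquad\text{for every }x_{1:T}\in\mathcal X.$$

The first step of the proof shows that the brick maps have a common Lipschitz constant on $K$. Let $L$ be any such constant, and put $S=1+L+\dots+L^{n-1}$.

**Claim 2.** *Assume (A1)–(A3). The points $u_i$ can be chosen so that the following hold.*

*(a) With $Z=\{h_0\}$ and $r=D$, the width is $pN$ and the error is at most $2CD^MS\epsilon$. If also $L\le e^{c/n}$ for some $c\ge0$, the error is at most $2CD^Me^c\,\epsilon T/k$.*

*(b) Let $\Gamma=2CD^MS/(MT)$. Error at most $\epsilon MT$ is attained with width $pN$ if $\Gamma\le1$, and with width at most $3^p\,\Gamma^{p/M}pN$ otherwise.*

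The number $pN$ is exactly the number of distinct partial derivatives, of orders $0$ to $M-1$, stored by the first layer of [4]. For fixed $L>1$, however, the bound in (b) grows exponentially with $n$. The next claim shows that a loss of this kind cannot be avoided.

**Claim 3.** *Let $M,n,q\ge2$ and $k\ge1$ be integers, let $T=nk$, and let $0<\epsilon\le2^{-n}/T$. There is a smooth RNN with $p=2$ and $d=q+1$ with the following properties.*

*(a) It satisfies (A1)–(A3), for brick-size $k$ and $C=D=4$, on all sequences with entries in $[0,\pi]\times[-1,1]^q$.*

*(b) Every ShaRNN with brick-size $k$ and width less than $q$, whose first-layer output is continuous in the brick, has error at least $2^{n-3}q^{-M-1}\epsilon$ on one of these sequences.*

For example, fix $M\ge2$ and take $k=n=\sqrt T$. To guarantee error $\epsilon MT$ with a continuous first layer, any width bound independent of $d$ must then be exponential in $n$.

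**Comparison with the original argument.** The proof in [4] arrives at a recursion $e_j\le\epsilon+O(M\epsilon)e_{j-1}$ for the error after $j$ bricks. But the coefficient of $e_{j-1}$ comes from the derivatives in (A3), which carry no factor of $\epsilon$. Claim 3 shows that a sharper estimate cannot repair that construction. For $p=2$, its first layer has fewer than $2^{M+1}$ coordinates, and it is continuous for our smooth RNN. Take $q=2^{M+1}$ and $k=n\to\infty$. The ratio of its error to $\epsilon MT$ is then unbounded, whatever the second layer does. The existence statement of [4] remains true, by Claim 1.

**Case study with FastRNN.** Consider the update $\mathcal R(h,x)=\alpha\sigma(Uh+Wx+b)+\beta h$ examined in [4]. Suppose that $\sigma$ is $\gamma$-Lipschitz, $|\beta|\le1$ and $|\alpha|\gamma\|U\|\le c/T$. Then we may take $L=(1+c/T)^k\le e^{c/n}$. If (A1)–(A3) hold with $M=2$, Claim 2(a) gives error $O(\epsilon T/k)$ using just $p+1$ copies of the FastRNN. All our bounds, like those of [4], assume exact arithmetic.

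## A Proofs

We use Taylor's inequality: if $\|\nabla^mG\|\le A$ on the segment from $a$ to $b$, then $G(b)$ is within $A\|b-a\|^m/m!$ of its Taylor expansion about $a$ to order $m-1$.

***Proof of Claim 1.***

*Lipschitz bound.* Apply Taylor's inequality to $\nabla F_j$ about $h_0$. By (A1) and (A3), for $h\in K$,
$$\|\nabla F_j(h)\|\le C\sum_{m=1}^{M-1}mD^{m-1}+C\epsilon MD^{M-1}.$$
(For $M=1$ this is (A1) itself.) Since $K$ is convex, all brick maps have a common Lipschitz constant $L$ on $K$.

*One brick.* Let $y=z+ru$ be as in (2). By (A1) and Taylor's inequality, $F_j(z+rv)=P(v)+E(v)$, where $P$ has degree less than $M$ and $\|E(v)\|\le C\epsilon r^M\|v\|^M$. The polynomial part cancels by (1), leaving
$$\|g_j-F_j(y)\|=\Big\|\sum_i\ell_i(u)E(u_i)-E(u)\Big\|\le\kappa C\epsilon r^M,\qquad \kappa:=1+\max_{\|v\|\le1}\sum_i|\ell_i(v)|\,\|u_i\|^M.$$

*All bricks.* Let $e_j=\|g_j-h_{jk}\|$, so $e_0=0$. Projection onto $K$ is nonexpansive, and by (A2) it fixes $h_{(j-1)k}$. Hence $\|y-h_{(j-1)k}\|\le e_{j-1}$, and
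$$e_j\le\|g_j-F_j(y)\|+\|F_j(y)-F_j(h_{(j-1)k})\|\le\kappa C\epsilon r^M+Le_{j-1}.$$
With $S=1+L+\dots+L^{n-1}$, this gives
$$e_n\le\kappa CS\,r^M\epsilon.\tag{3}$$
The factor $\kappa CS$ depends on neither $r$ nor the input. Any $r$ with $\kappa CSr^M\le MT$ proves the claim. □

***Proof of Claim 2.*** For $0<s\le1$, identity (1) also holds with points $su_i$ and polynomials $\ell_i(\cdot/s)$. These polynomials are $O(s^{1-M})$ on the unit ball, while $\|su_i\|^M\le s^M$. Thus $\kappa=1+O(s)$, and we fix $s$ so that $\kappa\le2$.

Part (a) is now (3) with $r=D$, together with $S\le e^cn$ when $L\le e^{c/n}$. This also gives (b) when $\Gamma\le1$.

If $\Gamma>1$, take $r=D\Gamma^{-1/M}$, so that (3) is at most $\epsilon MT$. Let $Z\subset K$ be a maximal set with pairwise distances greater than $r$. By maximality, every point of $K$ is within $r$ of $Z$. The balls of radius $r/2$ about the centres are disjoint and lie in a ball of radius $D+r/2$. Comparing volumes gives $|Z|\le(1+2D/r)^p\le3^p\Gamma^{p/M}$. □

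***Proof of Claim 3.*** Put $\lambda=2^{1/k}$ and $h_0=(0,0)$. For a state $(a,b)$ and an input $(s,v)\in[0,\pi]\times[-1,1]^q$, define
$$\mathcal R\big((a,b),(s,v)\big)=\big(s,\ \lambda b+\epsilon\varphi_v(a)\big),\qquad \varphi_v(a)=q^{-M-1}\sum_{i=1}^qv_i\sin(ia).$$

(a) The function $\varphi_v$ and its first $M$ derivatives are bounded by $1$. Every state $h_t=(a,b)$ therefore has $0\le a\le\pi$ and $|b|\le\epsilon T\lambda^T\le1$, which gives (A2). A brick whose first input is $(s,v)$ acts by
$$(a,b)\mapsto\big(c_1,\ 2b+\epsilon\lambda^{k-1}\varphi_v(a)+c_2\big),$$
where $c_1,c_2$ depend only on the brick. Its first derivative has norm at most $2+2\epsilon\le4$. Its derivatives of orders $2$ to $M$ have norm at most $2\epsilon$. This gives (A1) and (A3).

(b) For $a\in[0,\pi]$ and a unit vector $v\in\mathbb R^q$, let $X(a,v)$ be the sequence with $x_k=(a,0)$, $x_{k+1}=(0,v)$ and all other inputs zero. Its final state is
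$$h_T=\big(0,\ \epsilon\lambda^{T-k-1}\varphi_v(a)\big).$$
Only the second brick depends on $v$, and that brick does not depend on $a$.

The Borsuk–Ulam theorem [3] states that a continuous map from the unit sphere of $\mathbb R^q$ to $\mathbb R^w$, with $w<q$, takes equal values at some pair $v,-v$. Apply it to $v\mapsto\nu_2^{(1)}$. For the resulting $v$, the ShaRNN has the same output on $X(a,v)$ and $X(a,-v)$, for every $a$.

The function $\sum_iv_i\sin(ia)$ has mean square $1/2$ on $[0,\pi]$, so its absolute value is at least $1/2$ at some $a$. Also $\lambda^{T-k-1}\ge2^{n-2}$. For this $a$, the two true final states are negatives of each other and have norm at least $2^{n-3}q^{-M-1}\epsilon$. The common output is at least that far from one of them. □
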